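# Bayes minimax estimation of a lower-bounded mean for a one-parameter exponential family

Claude

*Autonomous unpublished manuscript*

**Summary**

Marchand, Rancourt & Strawderman (2021) asked for a Bayesian minimax estimator of a Poisson mean $\theta\ge\theta_0$. We answer this question, together with its counterpart for the exponential families covered by their minimax theorem. For every bound, an explicit recursion on priors yields an admissible generalized Bayes estimator dominating a given inadmissible linear one. A closed form solution, with an atom at the boundary followed by a gap, is given for the Poisson model with $\theta_0\ge4$, and for general families in large samples. We also show that no prior of bounded complexity works for all bounds. As $\theta_0\to0$, every Poisson solution must cross the uniform prior at least $\frac1{100}\log(1/\theta_0)$ times, and the possible limits of $\delta(0)/\{\theta_0\log(1/\theta_0)\}$ form exactly the interval $[\frac14,\frac12]$.

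*AMS 2020 subject classifications:* 62C10, 62C15, 62C20, 62F30

*Keywords and phrases:* Admissibility; Exponential family; Generalized Bayes; Minimax; Negative binomial; Poisson; Restricted parameters.

## 1. Introduction

A lower bound on a parameter often leaves the minimax risk unchanged while making the usual minimax estimator inadmissible. One then wants a replacement that is both minimax and admissible. For a normal mean, Katz (1961) obtained one by truncating the uniform prior. Truncation also gives minimax estimators for a Gamma scale (van Eeden, 1995), and dominating estimators for a normal mean vector in a convex set (Hartigan, 2004). These results rest on location or scale structure. For a Poisson mean, the truncated uniform prior fails for every positive lower bound (van Eeden, 2006, pp. 58–59, reporting a result of Strawderman).

Let
$$X\sim p_\theta(x)=e^{\eta x-A(\eta)},\qquad \eta\in(\underline\eta,\bar\eta),\tag{1.1}$$
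be a density with respect to a $\sigma$-finite measure $\nu$, with mean $\theta=A'(\eta)$ and variance $\mathbb V(\theta)=A''(\eta)$. We assume throughout that $\theta\to\infty$ as $\eta\to\bar\eta$, and we restrict $\theta$ to $\Theta_0=[\theta_0,\infty)$, where $\theta_0=A'(\eta_0)$. Given a benchmark estimator $\delta_0$, we use the risk
$$R(\theta,\delta)=\frac{\mathbb E_\theta(\delta(X)-\theta)^2}{w(\theta)},\qquad w(\theta)=\mathbb E_\theta(\delta_0(X)-\theta)^2.\tag{1.2}$$
The generalized Bayes estimator for a measure $\pi$ on $\Theta_0$ is $\int\theta p_\theta(x)w^{-1}d\pi\big/\int p_\theta(x)w^{-1}d\pi$, with both integrals required to be finite. Dominance, admissibility and the property of being generalized Bayes do not depend on $w$. We write $\Delta_t$ for a unit mass at $t$.

Consider the following condition, whose second part is that of Karlin (1958).

**Condition K.** $\mathbb V(\theta)/\theta^2\to\lambda\in[0,\infty)$ as $\theta\to\infty$, and $\int e^{\lambda A(\eta)}d\eta$ diverges at both endpoints.

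Marchand, Rancourt & Strawderman (2021, Theorem 2.2) showed that, under Condition K, $\delta_0(X)=X/(1+\lambda)$ is minimax on $\Theta_0$ for (1.2). They gave classes of dominating estimators for Poisson and negative binomial models, and left open the determination of a Bayesian solution in the Poisson case. This paper determines such solutions, and explains why the natural candidates cannot succeed for all bounds.

Complete class theorems (Sacks, 1963; Brown, 1986) show that admissible improvements exist, but do not identify them. The improvement constructed in Section 2.1 is a restricted Bayes rule in the sense of Hodges & Lehmann (1952). Kempthorne (1988) proposed such compromise rules as a route to dominance, and iterative methods for least favourable priors go back to Nelson (1966). Our update resembles Lawson's (1961) reweighted least squares algorithm. We prove that it converges on the whole half-line, with no discretization or step size, and we describe the limiting prior.

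For the signal-plus-background form of the Poisson problem, Zhang & Woodroofe (2005) derived an estimator by conditioning on the background not exceeding the observed count, and gave admissibility and minimaxity results for it. No conditioning is used here, and all statements concern the ordinary risk (1.2).

Section 2 contains the general construction, the closed form for large samples, and examples. Section 3 treats the Poisson model, with a closed form for $\theta_0\ge4$ and non-minimaxity results for small $\theta_0$.

## 2. Main results

### 2.1. A Bayesian solution for every bound

Let $G$ be any probability measure with support $\Theta_0$. Starting from $h_1\equiv1$, define
$$\delta_j=\text{the Bayes estimator for }h_jG,\qquad h_{j+1}(\theta)=\max\Big\{1,\;h_j(\theta)\sqrt{R(\theta,\delta_j)}\Big\}.\tag{2.1}$$

**Theorem 2.1.** *Assume model (1.1), and let $\delta_0$ be a non-constant estimator with $w<\infty$ on $\Theta_0$.*

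**(a)** *The estimators $\delta_j$ converge in probability, under every $\theta$, to the unique minimizer $\delta^*$ of $\int R(\theta,\delta)\,dG$ subject to $R(\cdot,\delta)\le1$ on $\Theta_0$. The estimator $\delta^*$ is admissible.*

**(b)** *Suppose also that $\mathbb V(\theta)=O(\theta^2)$ as $\theta\to\infty$, that $|\delta_0(x)|\le C(1+|x|)$, and that $\delta_0$ is inadmissible on $\Theta_0$. Then $\delta^*$ dominates $\delta_0$ and is generalized Bayes for a vague limit point $G+\mu$ of the priors $h_jG$. The measure $\mu$ is discrete, with finitely many atoms in each bounded interval, and $R(\theta,\delta^*)=1$ at each atom.*

**Proof.** **(a)** Put $R_j=R(\cdot,\delta_j)$, $g_j=h_{j+1}/h_j$, $m_j(x)=\int p_\theta(x)h_jw^{-1}dG$, and
$$W_j=\int h_j\,dG,\qquad J_j=\int(1-R_j)h_j\,dG,\qquad D_j=\int(1-g_j)^2h_j\,dG .$$
If $W_j<\infty$, then $\int(\delta_0(x)-\theta)^2p_\theta(x)h_jw^{-1}dG<\infty$ for almost all $x$. As $w$ is continuous and positive, $m_j$ is then finite and $\delta_j$ is well defined. Moreover $\int R_jh_j\,dG\le W_j$, so $W_{j+1}<\infty$. The recursion is thus well defined. The usual decomposition of the Bayes risk gives, for every $\delta$,
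$$\int\{1-R(\theta,\delta)\}h_j\,dG=J_j-\int(\delta-\delta_j)^2m_j\,d\nu .\tag{2.2}$$

We first show that $J_j$ decreases. With $e=\theta-\delta_j(x)$, we have
$$g_j\,(\theta-\delta_{j+1}(x))^2\ge2e\,(\theta-\delta_{j+1}(x))-e^2/g_j .$$
The posterior mean of $e$ under $h_jG$ is zero. Integration therefore yields $\int R_{j+1}h_{j+1}dG\ge\int R_j(2-1/g_j)h_j\,dG$, where all terms are finite because $g_j\ge\sqrt{R_j}$. Hence
$$J_j-J_{j+1}\ge\int(1-g_j)(1-R_j/g_j)h_j\,dG\ge D_j .$$
The last inequality holds since either $g_j=\sqrt{R_j}$, or $\sqrt{R_j}<g_j=1/h_j\le1$. Consequently $J_j\downarrow J\ge0$ and $\sum_jD_j\le J_1\le1$.

Next, $W_{j+1}\le W_j+\sqrt{W_jD_j}$, so $\sqrt{W_{j+1}}\le\sqrt{W_j}+\sqrt{D_j}$ and $\sqrt{W_j}\le1+\sqrt j$. Since $\liminf jD_j=0$, we have $W_jD_j\to0$ along a subsequence. The two cases for $g_j$ also give
$$(R_j-1)_+\le(g_j-1)^2+2|g_j-1|,\qquad(1-R_j)(h_j-1)\le2|1-g_j|h_j .$$
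By the Cauchy–Schwarz inequality,
$$\int(R_j-1)_+dG\le D_j+2\sqrt{D_j},\qquad\int(1-R_j)\,dG\ge J_j-2\sqrt{W_jD_j}.\tag{2.3}$$

By (2.2) with $j=1$, the functions $\delta_j-\delta_1$ are bounded in $L^2(m_1\nu)$. Let $\delta^*-\delta_1$ be a weak limit point along the above subsequence. The functionals $\int(R-1)_+dG$ and $\int R\,dG$ are convex in $\delta$, and lower semicontinuous by Fatou's lemma. They are therefore weakly lower semicontinuous, and (2.3) gives
$$R(\cdot,\delta^*)\le1\quad G\text{-a.e.},\qquad\int\{1-R(\theta,\delta^*)\}dG\ge J .$$
The first inequality holds everywhere on $\Theta_0$, since risk functions are lower semicontinuous in $\theta$.

For any $\delta$ with $R(\cdot,\delta)\le1$, (2.2) and $h_j\ge1$ give
$$\int\{1-R(\theta,\delta)\}dG\le J_j-\int(\delta-\delta_j)^2m_1\,d\nu .$$
Thus $\delta^*$ solves the constrained problem, with $\int\{1-R(\theta,\delta^*)\}dG=J$, and every solution is the $L^2(m_1\nu)$ limit of the full sequence $\delta_j$. This proves convergence and uniqueness. An estimator dominating $\delta^*$ would be a second solution, so $\delta^*$ is admissible.

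**(b)** Reparametrize so that $\eta_0=0$. Write $m_j(x)=\int e^{\eta x}d\rho_j$, where $\rho_j=e^{-A}h_jw^{-1}G$ is viewed as a measure on $[0,\bar\eta)$. Applying (2.2) to $\delta_0$ and to $\delta^*$ gives
$$\int(\delta^*-\delta_0)^2m_j\,d\nu\le4 .\tag{2.4}$$
Since $\delta^*\ne\delta_0$ and each $m_j$ is non-decreasing, $m_j(x_1)$ is bounded for some $x_1$. Along a subsequence, therefore, $\rho_j\to\rho$ vaguely and $\delta_j\to\delta^*$ almost everywhere.

Fix $x$ at which $\delta_j(x)$ converges. By Markov's inequality, the posteriors give mass at least $1/2$ to a fixed compact set. Hence $m_j(x)$ is bounded, and so is $\int(1+\theta-\theta_0)e^{\eta x}d\rho_j$. It follows that $m_j(x)\to m(x)=\int e^{\eta x}d\rho$.

Suppose first that $\bar\eta=\infty$. The support of $\nu$ is unbounded above, and the same bound at a larger $x$ shows that $\int\theta e^{\eta x}d\rho_j\to\int\theta e^{\eta x}d\rho$. So $\delta^*$ is generalized Bayes.

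If $\bar\eta<\infty$, then along a further subsequence $(\theta-\theta_0)\rho_j\to(\theta-\theta_0)\rho+c\Delta_{\bar\eta}$ weakly on $[0,\bar\eta]$. Thus
$$\delta^*(x)m(x)=\int\theta e^{\eta x}d\rho+ce^{\bar\eta x},$$
and we must show that $c=0$. Since $\bar\eta-\eta=\int_\theta^\infty dt/\mathbb V(t)\ge c'/(1+|\theta|)$ for some $c'>0$, the function $(\bar\eta-\eta)^{-1}$ is $\rho$-integrable. By dominated convergence, as $x\to\infty$,
$$x\,m(x)e^{-\bar\eta x}\to0,\qquad\{\delta^*(x)-\delta_0(x)\}\,m(x)e^{-\bar\eta x}\to c .$$
If $c>0$, then $(\delta^*-\delta_0)^2m\ge xe^{\bar\eta x}$ for large $x$. But $\int x_+e^{\bar\eta x}d\nu=\infty$, because $\theta\to\infty$. By Fatou's lemma this contradicts (2.4), so $c=0$.

The limiting prior has the form $G+\mu$ with $\mu\ge0$. By (2.2),
$$\int\{1-R(\theta,\delta^*)\}(h_j-1)\,dG\le J_j-J\to0,$$
so $\mu$ is carried by $\{R(\cdot,\delta^*)=1\}$. As $\delta^*$ is non-decreasing and at least $\theta_0$, its mean squared error is finite, hence analytic, on all of $(\underline\eta,\bar\eta)$. The same is true of $w$. The two functions differ because $\delta_0$ is inadmissible, so they agree at only finitely many points of each bounded subinterval of $\Theta_0$. □

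**Corollary 2.1.** *Assume Condition K, and let $\delta_0(X)=X/(1+\lambda)$ fall below $\theta_0$ with positive probability. Then the limit $\delta^*$ of (2.1) is generalized Bayes, admissible and minimax on $\Theta_0$.*

**Proof.** The estimator $\delta_0$ is minimax and is dominated by $\max\{\theta_0,\delta_0\}$. Apply Theorem 2.1. □

### 2.2. A closed form for large samples

Let $X_1,\dots,X_n$ be a sample from (1.1), and put $N=n+\lambda$ and $Y=\sum_iX_i/N$. Under Condition K, the sample mean satisfies the same condition with $\lambda/n$ in place of $\lambda$, so $Y$ is the minimax benchmark. We consider posterior means of $\theta$ under the measures
$$e^{-\lambda A(\eta)}\big\{c\,\Delta_{\eta_0}(d\eta)+\mathbb I_{(\eta_1,\bar\eta)}(\eta)\,d\eta\big\},\qquad c>0,\quad\eta_0<\eta_1<\bar\eta .\tag{2.5}$$
The function $k_\eta(y)=e^{N\{\eta y-A(\eta)\}}$ tends to zero as $\eta\to\bar\eta$. (When $\bar\eta<\infty$, Condition K forces $A\to\infty$.) Since $\partial_\eta k_\eta=N(y-\theta)k_\eta$, the posterior mean is $y+\psi(y)$, where
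$$\psi(y)=\frac{N^{-1}k_{\eta_1}(y)-c\,(y-\theta_0)k_{\eta_0}(y)}{c\,k_{\eta_0}(y)+\int_{\eta_1}^{\bar\eta}k_\eta(y)\,d\eta}.\tag{2.6}$$

The next two lemmas are proved in the Appendix.

**Lemma 2.1.** *Under Condition K, $Y+\psi(Y)$ is admissible on $\Theta_0$ for all $n$, $c$ and $\eta_1$.*

**Lemma 2.2.** *Let $m(z)=e^{-1/8}+\int_{1/2}^\infty e^{tz-t^2/2}dt$ and $\Psi(z)=e^{-1/8}(e^{z/2}-z)/m(z)$. If $Z$ is normal with mean $\tau\ge0$ and variance 1, then $\mathbb E(Z+\Psi(Z)-\tau)^2<1$.*

**Theorem 2.2.** *Assume Condition K, $\inf_{\Theta_0}\mathbb V>0$, and $\sup_{\Theta_0}\mathbb E_\theta|X-\theta|^3/\mathbb V(\theta)^{3/2}<\infty$. In (2.5), take*
$$c=e^{-1/8}\varepsilon,\qquad\eta_1=\eta_0+\varepsilon/2,\qquad\text{where }\varepsilon=\{N\,\mathbb V(\theta_0)\}^{-1/2}.$$
*Then there is an $n_0$ such that, for $n\ge n_0$, the estimator $Y+\psi(Y)$ has strictly smaller risk than $Y$ at every $\theta\ge\theta_0$. It is admissible and minimax.*

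**Proof.** In view of Lemma 2.1, only dominance needs proof. Put $\eta=\eta_0+\varepsilon t$, $Z=N\varepsilon(Y-\theta_0)$, $\tau=N\varepsilon(\theta-\theta_0)$, and
$$K_n(t)=N\{A(\eta_0+\varepsilon t)-A(\eta_0)-\varepsilon t\theta_0\},$$
with $K_n=\infty$ outside the parameter space. The functions $K_n$ are convex, $K_n(t)\to t^2/2$, and $\tau=K_n'(t)$. By (2.6), $N\varepsilon\psi(Y)=\Psi_n(Z)$, where $\Psi_n=U_n/m_n$ and
$$U_n(z)=e^{z/2-K_n(1/2)}-e^{-1/8}z,\qquad m_n(z)=e^{-1/8}+\int_{1/2}^\infty e^{tz-K_n(t)}dt .$$
The risk difference is a positive multiple of
$$\Lambda_n(\tau)=\mathbb E\big[\Psi_n(Z)\{Z+\tfrac12\Psi_n(Z)-\tau\}\big].$$

By convexity, $m_n\to m$ and $(\log m_n)'\to m'/m=z+\Psi(z)>z$, locally uniformly. Since $e^{z/2}-z\ge e^{z/2}/4$, there is a constant $C$ such that, for large $n$ and all $z$,
$$U_n\ge1/C,\qquad U_n'/U_n\le C,\qquad0<\Psi_n(z)\le C(1+|z|).$$
We treat large and bounded $\tau$ separately.

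**(I)** We have $Z-\tau\le\varepsilon\{\sum_i(X_i-\theta)-\lambda\theta_0\}$. By the Berry–Esseen theorem, there is an $s>0$ such that $\mathbb P(Z\le\tau-s)\ge1/10$ for all $\tau\ge0$ and all large $n$.

Put $M=40/s$. As $(\log m_n)'$ is non-decreasing, there is a $z_M$ such that $(\log\Psi_n)'\le-M$ on $[z_M,\infty)$ for large $n$. On $(-\infty,z_M]$ we have $\Psi_n\ge1/\{Cm_n(z_M)\}$. Hence there is a $\tau_1$, not depending on $n$, such that for $\tau\ge\tau_1$ the point $z_0=\tau-s$ satisfies
$$z_0\ge z_M,\qquad\Psi_n(z_0)\le s,\qquad\Psi_n\ge\Psi_n(z_0)\text{ on }(-\infty,z_0].$$

The posterior mean $z+\Psi_n(z)$ is non-decreasing, and hence so is $z+\Psi_n(z)/2$. For $z\le z_0$, the integrand of $\Lambda_n$ is therefore at most $-s\Psi_n(z_0)/2$. For $z>z_0$, it is at most $\Psi_n(z_0)(z-z_0)e^{-M(z-z_0)}\le\Psi_n(z_0)/M$. Thus
$$\Lambda_n(\tau)\le\Psi_n(z_0)\,(1/M-s/20)<0\qquad\text{for }\tau\ge\tau_1 .$$

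**(II)** Let $\tau_n=K_n'(t_n)\to\tau\in[0,\tau_1]$, so that $t_n\to\tau$. Then
$$\log\mathbb Ee^{uZ}=\tfrac nN\{K_n(t_n+u)-K_n(t_n)\}-\lambda\varepsilon\theta_0u\to\tau u+u^2/2 .$$
So $Z$ converges to a normal law with all its moments, and $2\Lambda_n(\tau_n)$ tends to the risk difference in Lemma 2.2, which is negative. By compactness, $\Lambda_n<0$ on $[0,\tau_1]$ for all large $n$. □

### 2.3. Examples

**Example 2.1.** *(Poisson and negative binomial)* Condition K holds for the Poisson model with $\lambda=0$, and for $NB(r,\theta)$ with $\lambda=1/r$. Since $\delta_0(0)=0$, Corollary 2.1 gives a Bayesian, admissible and minimax estimator for every $\theta_0>0$ and every $r>0$.

**Example 2.2.** *(Closed forms)* The excess kurtosis of (1.1) is $\mathbb V''+\mathbb V'^2/\mathbb V$, and its boundedness implies the moment condition of Theorem 2.2. The theorem thus covers the normal, Poisson, Gamma, negative binomial and generalized hyperbolic secant families. It also covers compound Poisson families with bounded positive jumps.

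## 3. Estimation of a lower-bounded Poisson mean

In this section $X\sim\text{Poisson}(\theta)$, we write $a=\theta_0>0$, and $w(\theta)=\theta$. An estimator is minimax if and only if $R\le1$ on $[a,\infty)$. A prior $H$ has generalized Bayes estimator
$$\delta_H(x)=m(x+1)/m(x),\qquad m(x)=\int\theta^{x-1}e^{-\theta}dH .$$
We write $\psi(x)=\delta(x)-x$ for the estimator under discussion.

### 3.1. A minimaxity result

**Theorem 3.1.** *Let $a\ge4$ and $c=2e^{-1}(1+1/a)^a$. The prior $c\,\Delta_a+\mathbb I_{(a+1,\infty)}(\theta)\,d\theta$ has generalized Bayes estimator*
$$\delta(x)=\frac{c\,a^xe^{-a}+\Gamma(x+1,a+1)}{c\,a^{x-1}e^{-a}+\Gamma(x,a+1)},\qquad\Gamma(x,b)=\int_b^\infty t^{x-1}e^{-t}dt,$$
*and this estimator is admissible and minimax for $\theta\ge a$.*

**Proof.** Admissibility is Lemma 2.1 with $n=1$ and $\lambda=0$. Put
$$\beta=1+\tfrac1a,\quad u=x-a,\quad B=\beta^u,\quad U(u)=B-\tfrac{2u}a,\quad s(u)=\frac{2-B}{U(u)}.$$
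Integration by parts gives $m(x+1)-xm(x)=a^xe^{-a-1}\beta^aU(u)$ for every integer $x$. We also have $U(u+1)/U(u)=1-s(u)/a$. We first establish that $U>0$ and that
$$s\ge-a\ \text{ on }\mathbb R,\qquad s(u)\ge\begin{cases}a/(a-u),&u\le0,\\1,&0\le u\le1,\\1-u(u-1)/a,&u\ge1.\end{cases}\tag{3.1}$$

The quantity $e(3a-1)\beta^{-1/3}\log\beta$ increases with $a$ and exceeds 6 at $a=4$. Using $e^t\ge et$, we obtain $(3a-1)B\ge6(u+\frac13)$ for all $u$. Equivalently $3aU\ge B+2$, and in particular $U>0$.

The bound $s\ge-a$ is equivalent to $(a-1)B\ge2(u-1)$. This is clear for $u\le1$. For $u>1$ it follows from $B\ge e\beta(u-1)\log\beta\ge e(u-1)/a$ and $e(1-1/a)>2$.

The case $u\le0$ of (3.1) is equivalent to $\beta^{-u}\ge1-u/(2a)$, which holds since $\log\beta\ge1/(2a)$. The case $0\le u\le1$ is Bernoulli's inequality $B\le1+u/a$. For $u\ge1$, Taylor's formula and $(1+t/a)^{u-2}\le(1+t/a)^u\le1+t(B-1)$ give
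$$B-1-\frac ua=\frac{u(u-1)}{a^2}\int_0^1(1-t)\Big(1+\frac ta\Big)^{u-2}dt\le\frac{u(u-1)(B+2)}{6a^2}.$$
Hence $1-s=2(B-1-u/a)/U\le u(u-1)/a$, which completes (3.1).

Thus $\psi$ is positive, and it is bounded since $\Gamma(x,b)\ge b^{x-1}e^{-b}$ for $x\ge1$. Let $v=\delta(x)-a\ge0$, and let a subscript "$-$" denote evaluation at $x-1$, including when $x=0$. We have $\psi\,\delta_-=(a-s_-)\psi_-$, which rearranges to
$$av-xv_-=a-vv_--s_-\psi_- .\tag{3.2}$$
Now $\mathbb E(\delta-\theta)^2-\theta=\mathbb E[\psi\,(\delta+X-2\theta)]$. Add to this the Poisson identity $\mathbb E[\theta k(X)-Xk(X-1)]=0$ (e.g., Hudson, 1978) with $k=(1-s/a)\psi$, for which $k_-=\psi\delta_-/a$. Using (3.2), we obtain
$$\theta-\mathbb E(\delta-\theta)^2=\frac1a\,\mathbb E\Big[\psi\,\big\{(a+s)(\theta-a)+as+s_-\psi_-+vv_--a\big\}\Big].$$
As $a+s\ge0$, it suffices to show that $as+s_-\psi_-+vv_-\ge a$.

**(I)** For $u\le0$, we have $\psi_-\ge1-u$. By (3.1),
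$$as+s_-\psi_-\ge\frac{a^2}{a-u}+\frac{a(1-u)}{a+1-u}\ge a .$$

**(II)** For $0\le u\le1$, we have $s\ge1$ and $s_->0$, which suffices.

**(III)** For $u>1$, (3.1) gives $-s_-\le\min\{a,u^2/a\}\le u$. Since $v\ge u$ and $v_-=u-1+\psi_-$, it follows that $vv_-+s_-\psi_-\ge u(u-1)\ge a(1-s)$. □

### 3.2. Non-minimaxity results

Every admissible non-constant estimator $\delta$ with finite risk is generalized Bayes in this model. Indeed, Theorem 2.1(a) with benchmark $\delta$ makes $\delta$ a pointwise limit of Bayes estimators $\delta_j$. Their weighted posteriors at $x=0$ have convergent moments $\delta_j(0)\cdots\delta_j(k-1)$ of every order $k$. If $\mu$ is a weak limit point of these posteriors, then $\delta=\delta_H$ with $H=\theta e^\theta\mu$.

We normalize priors by $\int e^{-\theta}dH=1$, as holds for Lebesgue measure on $(0,\infty)$. For $\delta=\delta_H$, we then have
$$q(x):=\int p_\theta(x)\,dH=\prod_{y=1}^x\Big(1+\frac{\psi(y)}y\Big).\tag{3.3}$$

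The minimax estimators in Corollary 3.4 of Marchand, Rancourt & Strawderman (2021) satisfy $0\le\psi(x)\le2a^{x+1}/x!$. The next result shows that this class contains no Bayesian solution. It also covers the maximum likelihood estimator $\max\{a,X\}$, and Theorem 2.1 then supplies an admissible Bayesian improvement on each of these estimators.

**Theorem 3.2.** *For any $a>0$, an estimator with $0\le\psi(x)\le Ca^x/x!$ is not generalized Bayes, and is inadmissible.*

**Proof.** Suppose that it equals $\delta_H$. By (3.3), $q(x)$ increases to a finite limit $q_\infty$, and $q_\infty-q(x)=O\{a^x/(x^2x!)\}$. The signed measure $\sigma=e^{-\theta}(dH-q_\infty d\theta)$ on $[a,\infty)$ then satisfies
$$\int(\theta/a)^xd\sigma=q_\infty\int_0^a(\theta/a)^xe^{-\theta}d\theta+O(x^{-2})=\frac{q_\infty ae^{-a}}x+O(x^{-2}).$$
Its Fourier transform is analytic in a strip and bounded on the real line. By the last display, it extends to an entire function of exponential type at most $a$. The Paley–Wiener–Schwartz theorem shows that $\sigma$ is carried by $[-a,a]$, hence by $\{a\}$. The left side of the display is then constant in $x$, a contradiction. □

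We now study all Bayesian solutions when the bound is small. Put $\ell=\log(1/a)$, and let $\mathcal B_a$ be the set of generalized Bayes minimax estimators. Say that $H$ *crosses the uniform prior at most $k$ times* if $\Pi(\theta)(dH-d\theta)$ is a non-negative measure on $(0,\infty)$ for some non-zero polynomial $\Pi$ of degree at most $k$. For instance, $k$ atoms together with a density having $k$ monotone pieces on $[a,\infty)$ produce at most $4k$ crossings.

**Theorem 3.3.** *The following hold as $a\to0$.*

**(a)** *Uniformly over $\delta\in\mathcal B_a$,*
$$\tfrac14-o(1)\le\frac{\delta(0)}{a\ell}\le\tfrac12+o(1).$$
*Moreover, for sufficiently small $a$, every $\delta\in\mathcal B_a$ has $\delta(1)<1$.*

**(b)** *For every $\kappa\in[\frac14,\frac12]$, there are admissible $\delta_a\in\mathcal B_a$ with $\delta_a(0)/(a\ell)\to\kappa$.*

**(c)** *For sufficiently small $a$, $\delta_H$ is not minimax whenever $H$ crosses the uniform prior at most $\ell/100$ times.*

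**Proof.** For an estimator with finite risk, put
$$D=\delta(0),\qquad S=\sum_{x\ge1}\frac{\psi(x)^2}x,\qquad P(\theta)=-\frac d{d\theta}\mathbb E_\theta\psi(X)=\mathbb E_\theta\{\psi(X)-\psi(X+1)\}.$$
Expanding the square gives
$$1-R(\theta,\delta)=2P(\theta)-\theta^{-1}\mathbb E_\theta\psi^2(X).\tag{3.4}$$
We use two intermediate results, both proved in the Appendix.

**Lemma 3.1.** *Let $a\le1$, and let $\delta$ be minimax with $D\ge a$. Then $S\le20D$. Uniformly in such $\delta$, as $a\to0$,*
$$\int_a^\infty P=(1+o(1))D,\qquad P(a)\le(\tfrac14+o(1))\ell D,\qquad P(0)-P(a)=o(\ell D).$$

**Lemma 3.2.** *There are continuous probability densities $T$ on $[0,\infty)$, with $T(0)$ arbitrarily close to $\frac14$, that have the following property. For some $\rho<1$ and all small $a$, there is a sequence $\varphi$, decreasing faster than every power of $x$, such that*
$$\varphi(0)=1,\qquad-\frac d{d\theta}\mathbb E_\theta\varphi(X)=\ell\,T(\ell\theta),\qquad\sum_x(1+x)\varphi(x)^2=O(a^{-\rho}).$$

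**(a)** Let $\delta=\delta_H\in\mathcal B_a$ and $\kappa_a=D/(a\ell)$. Since $\mathbb E_a\psi^2\ge e^{-a}D^2$, (3.4) and Lemma 3.1 give
$$0\le\frac{1-R(a,\delta)}{a\ell^2}\le(\tfrac12+o(1))\kappa_a-e^{-a}\kappa_a^2 .\tag{3.5}$$
Hence $\kappa_a\le\frac12+o(1)$, and $S=O(a\ell)$.

By (3.3) and the Cauchy–Schwarz inequality,
$$|q(x)-1|\le\exp\sqrt{S(1+\log x)}-1,\qquad x\ge1.\tag{3.6}$$
In particular, $q(x-1)\le e\sqrt x$ once $S\le1$. With $T$ and $\varphi$ from Lemma 3.2, summation by parts yields
$$\int\ell\,T(\ell\theta)\,dH=\sum_{x\ge0}\{\varphi(x)-\varphi(x+1)\}q(x)=1+\sum_{x\ge1}\varphi(x)q(x-1)\frac{\psi(x)}x .$$
The last sum is at most $e(S\sum\varphi^2)^{1/2}=o(1)$ in absolute value. Since $\ell\sqrt a\to0$ and $T(0)$ is arbitrarily close to $\frac14$, we infer that $\ell H([a,\sqrt a])\le4+o(1)$. On the other hand,
$$\frac1{\kappa_a}=\ell\int\frac a\theta\,e^{-\theta}dH\le\ell H([a,\sqrt a])+\ell\sqrt a .\tag{3.7}$$
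This gives $\kappa_a\ge\frac14-o(1)$.

Finally, (3.4) implies that $P(a)\ge e^{-a}D^2/(2a)\ge(\frac18-o(1))\ell D$. By Lemma 3.1, $\psi(1)=D-P(0)<0$ for small $a$.

**(b)** Fix $\kappa\in[\frac14,\frac12)$, and choose $T$ with $2T(0)>\kappa$. Consider the estimator $\tilde\delta(x)=x+\tilde\psi(x)$, where
$$\tilde\psi(x)=\kappa a\ell\,\varphi(x)+\frac a{x+1}.$$
The second term contributes $a\int_0^1ue^{-u\theta}du\ge c\,a(1+\theta)^{-2}$ to $P$, for an absolute constant $c>0$. Since $\sup_xx\tilde\psi(x)^2=o(a)$,
$$\theta^{-1}\mathbb E_\theta[\tilde\psi^2;X\ge1]\le o(a)\,\mathbb E_\theta(X+1)^{-2}=o(a)(1+\theta)^{-2}.$$
The term $\theta^{-1}e^{-\theta}\tilde\psi(0)^2$ obeys the same bound for $\theta\ge\sqrt a$, and is at most $a(\kappa\ell+1)^2$ for $a\le\theta\le\sqrt a$. For small $a$, (3.4) thus gives
$$1-R(\theta,\tilde\delta)\ge2\kappa a\ell^2T(\ell\theta)-a(\kappa\ell+1)^2\,\mathbb I_{[a,\sqrt a]}(\theta)\ge0,\qquad\theta\ge a.\tag{3.8}$$

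By Theorem 2.1(a), some admissible $\delta_a$ has risk no larger than that of $\tilde\delta$. It belongs to $\mathcal B_a$ and also satisfies (3.8). Put $\kappa_a=\delta_a(0)/(a\ell)$. Integrating (3.8) over $[a,\infty)$, and using (3.4) and Lemma 3.1, we get $\kappa_a\ge\kappa-o(1)$. Evaluating (3.8) at $\theta=a$, and using (3.5), we get
$$\kappa_a(\tfrac12-\kappa_a)\ge\kappa\{2T(0)-\kappa\}-o(1).$$
The function $t(\frac12-t)$ is strictly decreasing for $t\ge\frac14$. Letting $T(0)\to\frac14$ sufficiently slowly as $a\to0$, we obtain $\kappa_a\to\kappa$. A further diagonal choice gives $\kappa=\frac12$.

**(c)** Suppose that $\delta_H$ is minimax and that $H$ has at most $k\le\ell/100$ crossings. Put $\sigma=e^{-\theta}(dH-d\theta)$ on $(0,\infty)$, $t_0=\ell/10^4$ and $n=\lfloor\ell/100\rfloor$. We construct a polynomial whose $\sigma$-integral has incompatible lower and upper bounds.

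Let $\Pi_1$ be the product of the factors $1-\theta/t$ over the roots $t>t_0$ of $\Pi$, with multiplicity. Include one further factor $1-\theta/t_0$ if this is needed to make $\Pi_1\sigma\ge0$ on $(t_0,\infty)$. Then $0\le\Pi_1\le1$ on $[0,t_0]$. With $\mathcal P_j$ the Legendre polynomials, let
$$K(\theta)=(n+1)^{-2}\sum_{j=0}^n(2j+1)\,\mathcal P_j(1-2\theta/t_0).$$
Then $\int_0^{t_0}K^2=t_0/(n+1)^2\le1/\ell$. On $[0,t_0]$ we have $K\ge1-n(n+1)\theta/t_0$ and $\Pi_1\ge1-(k+1)\theta/t_0$, so $\Pi_1K^2\ge1-o(1)$ on $[0,\sqrt a]$. By (a) and (3.7), $\ell H([a,\sqrt a])\ge2-o(1)$. Therefore
$$\int\Pi_1K^2\,d\sigma\ge(1-o(1))H([a,\sqrt a])-\int_0^{t_0}K^2\ge\frac{1-o(1)}\ell .\tag{3.9}$$

Write $\Pi_1K^2=\sum_jc_j\theta^j$. For small $a$, its degree is at most $d=\lfloor\ell/25\rfloor$. The polynomial $\mathcal P_j(1+2y)$ has positive coefficients and is at most $(2+4y)^j$ for $y\ge0$. Hence $\sum_j|c_j|\theta^j\le(2+4\theta/t_0)^d$, and Minkowski's inequality gives
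$$\sum_j|c_j|\,j!\le\int_0^\infty(2+4\theta/t_0)^de^{-\theta}d\theta\le(2+4d/t_0)^d\le1602^{\ell/25}\le a^{-0.3}.$$
Now $\int\theta^jd\sigma=j!\,\{q(j)-1\}$, and $|q(j)-1|=O(\ell\sqrt a)$ for $j\le d$ by (3.6). The integral in (3.9) is thus $O(\ell a^{0.2})$, a contradiction. □

## 4. Concluding remarks

We have determined Bayesian, admissible and minimax estimators of a lower-bounded mean without relying on invariance. When the model is close to normal near the boundary, one atom and one gap repair the truncated prior. For a small Poisson bound, Theorem 3.3 rules out every prior with a bounded number of atoms and monotone pieces. It also shows that a small lower bound forces every admissible minimax estimate at $X=1$ *below* the unrestricted value 1.

Outside the ranges of Theorems 2.2 and 3.1, our solution is the limit of recursion (2.1) rather than a closed form. The constants 4 and $1/100$ have not been optimized, and $n_0$ has not been made explicit. It remains to find the smallest Poisson bound for which one atom and one gap suffice, and to decide whether $O(\log(1/\theta_0))$ crossings are enough as $\theta_0\to0$.

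## Appendix

PROOF OF LEMMA 2.1. We use Blyth's method, with cutoffs as in Brown & Hwang (1982). Fix $\eta_2\in(\eta_1,\bar\eta)$. Let $\chi_i=1$ on $[\eta_0,\eta_2]$, and $\chi_i(\eta)=(1-i^{-1}\int_{\eta_2}^\eta e^{\lambda A})_+$ beyond $\eta_2$. By Condition K, $\chi_i$ has compact support, $\chi_i\uparrow1$, and $\int\chi_i'^2e^{-\lambda A}d\eta=1/i$.

Let $m$ be the denominator of (2.6). Let $m_i$ and $\psi_i$ be the analogues of $m$ and $\psi$ when (2.5) is multiplied by $\chi_i^2$. Integration by parts gives
$$(\psi_i-\psi)m_i=\psi\,(m-m_i)+\frac2N\int\chi_i\chi_i'k_\eta\,d\eta .$$
Since $\int k_\eta\,d\nu^{\otimes n}=e^{-\lambda A(\eta)}$, the Cauchy–Schwarz inequality bounds the excess Bayes risk of $Y+\psi(Y)$ under squared error:
$$\int(\psi_i-\psi)^2m_i\,d\nu^{\otimes n}\le2\int\frac{(\psi m)^2}{m_i}\Big(1-\frac{m_i}m\Big)^2d\nu^{\otimes n}+\frac8{N^2i}.$$
Considering $y\le0$ and $y>0$ separately shows that $m_i\ge c'(k_{\eta_0}+k_{\eta_1})$, with $c'>0$ independent of $i$. The integrand on the right is thus dominated by a multiple of $(y-\theta_0)^2k_{\eta_0}+k_{\eta_1}$, and the excess Bayes risk tends to zero.

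If some estimator dominated $Y+\psi(Y)$, the average of the two would also dominate it, with a strict gain at $\eta_0$. The fixed atom at $\eta_0$ would then keep the excess Bayes risk away from zero. □

PROOF OF LEMMA 2.2. As in Hartigan (2004), we apply Stein's identity to only part of the cross term. Put $U(z)=e^{z/2}-z$, $\bar m=e^{1/8}m$ and $d=m'/m=z+U/\bar m$. Then $d\ge\max\{0,z\}$. We have $U(0)=1$, and $U$ attains its minimum $U_*=2-2\log2\in(\frac12,\frac34)$ at $z_*=2\log2$.

Define $Q=U$ on $(-\infty,0]$, $Q=1$ on $[0,z_*]$, and $Q=U/U_*$ on $[z_*,\infty)$, so that $U\le Q\le2U$. Adding the identity $\mathbb E[k'(Z)-(Z-\tau)k(Z)]=0$, with $k=Q/\bar m$, to the risk difference gives
$$\mathbb E(d-\tau)^2-1=\mathbb E\left[\frac{Q'-(Z+d)(Q-U)-\tau(2U-Q)}{\bar m}\right].$$
The numerator is negative for $z<0$ and non-positive for $0<z<z_*$. For $z>z_*$, it suffices to show that $U'\le2(1-U_*)zU$. With $t=z/2$, the inequalities $e^t-2\le te^t/2$ and $U\ge e^t/4$ give $U'\le zU/2$, which is enough. □

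The remaining proofs use the Laguerre polynomials $L_x$, which are orthonormal for $e^{-s}ds$, and the Bessel function $j(y)=J_0(2\sqrt y)$. We have $|j|\le1$, $yj''+j'+j=0$, and the classical identities
$$\sum_xp_\theta(x)L_x(s)=j(s\theta),\qquad p_\theta(x)=\int_0^\infty e^{-s}L_x(s)j(s\theta)\,ds .$$
The transform $\hat f(\theta)=\int_0^\infty f(s)j(s\theta)\,ds$ is the Fourier transform of radial functions in the plane, written in terms of squared radii. It is its own inverse. Planar analogues of Poisson problems appear in Johnstone & MacGibbon (1992), and Laguerre expansions are used for Poisson mixtures by Polyanskiy & Wu (2021).

We also use the solution of Turán's problem for the disk (Gorbachev, 2001; Kolountzakis & Révész, 2003): a continuous positive definite function $\phi$ on $\mathbb R^2$, supported in the unit disk, satisfies $\int\phi\le\frac\pi4\phi(0)$. For radial functions, this says that
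$$\hat f(0)\le\frac14\int_0^\infty\hat f\quad\text{if }f\in L^1\text{ is supported in }[0,1]\text{ and }\hat f\ge0\text{ is integrable.}\tag{A.1}$$

PROOF OF LEMMA 3.1. Let $b(\theta)=\mathbb E_\theta\psi$. We begin with the differential inequality argument of Hodges & Lehmann (1951). By (3.4), $-2\theta b'\ge\mathbb E_\theta\psi^2\ge b^2$ on $[a,\infty)$. Thus $P\ge0$ there, and $(1/b)'\ge1/(2\theta)$ wherever $b\ne0$. This rules out both a negative value of $b$ and a positive limit, so $b\downarrow0$ and $\int_a^\infty P=b(a)$.

For $x\ge1$ we have $\int_a^\infty p_\theta(x)\theta^{-1}d\theta\ge e^{-a}/x$. Integrating $\theta^{-1}\mathbb E_\theta\psi^2\le2P$ therefore gives $S\le2e^ab(a)$. By the Cauchy–Schwarz inequality, $|e^ab(a)-D|\le2a\sqrt S$. Hence $S\le4D+16a^2\le20D$ and, since $D\ge a$, $b(a)=D\{1+O(\sqrt a)\}$.

The differences $L_x-L_{x-1}=-(s/x)L^{(1)}_{x-1}$ are orthogonal for $s^{-1}e^{-s}ds$, with squared norms $1/x$. Consequently $P=\hat f$, where
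$$f(s)=e^{-s}\Big[D+\sum_{x\ge1}\psi(x)\{L_x(s)-L_{x-1}(s)\}\Big]$$
converges in $L^1$ and satisfies
$$\int_r^\infty|f|\le De^{-r}+\sqrt{S(r+1)e^{-r}},\qquad r\ge0.$$
Taking $r=0$ gives $\int_0^a|P|\le a(D+\sqrt S)=o(D)$. By inversion, $|f|\le\int_0^\infty|P|=(1+o(1))D$ almost everywhere. Taking $r=\ell$ gives $\int_\ell^\infty|f|=O(D\sqrt\ell)$.

Put $f_a(s)=f(\ell s)/D$, so that $\hat f_a(t)=P(t/\ell)/(\ell D)$. We have shown that $|f_a|\le1+o(1)$ and $\int_1^\infty|f_a|\to0$. Hence $\hat f_a(a\ell)-\hat f_a(0)\to0$, which is the last assertion of the lemma.

Along any sequence of bounds $a\to0$ and of estimators, a subsequence of $f_a\mathbb I_{[0,1]}$ converges weakly in $L^2$ to some $f_0$. Then $\hat f_a\to\hat f_0$ pointwise. We have $\hat f_0\ge0$, and $\int\hat f_0\le1$ by Fatou's lemma. By (A.1), $\hat f_0(0)\le\frac14$, which proves the bound on $P(a)$. □

PROOF OF LEMMA 3.2. Take a smooth radial function $\zeta\ge0$ on $\mathbb R^2$, supported in a disk of radius less than $\frac12$, with $\int\zeta^2=1$ and $(\int\zeta)^2$ close to $\pi/4$. Write $(\zeta*\zeta)(z)=g(|z|^2)$. Then $g$ is smooth on $[0,\infty)$, vanishes beyond some $\rho<1$, and has $g(0)=1$. The function $T=\hat g$ is non-negative, with $\int T=g(0)=1$ and $T(0)=(\int\zeta)^2/\pi$.

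Let $\varphi(x)$ be the Laguerre coefficients of $\Phi(s)=-\ell^{-1}g'(s/\ell)e^s$. They decrease faster than every power, because $\Phi$ is smooth with compact support, and $\varphi(0)=g(0)=1$. Parseval's identity and Laguerre's differential equation give
$$\sum_x(1+x)\varphi(x)^2=\int_0^\infty(\Phi^2+s\Phi'^2)e^{-s}ds=O(e^{\rho\ell})=O(a^{-\rho}).$$
Finally, $\mathbb E_\theta\varphi(X)=-\int g'(s)j(s\ell\theta)\,ds$. Differentiating, integrating by parts and using $yj''+j'=-j$, we obtain
$$-\frac d{d\theta}\mathbb E_\theta\varphi(X)=\ell\int g'(s)\,s\,j'(s\ell\theta)\,ds=\ell\int g(s)j(s\ell\theta)\,ds=\ell\,T(\ell\theta).\qquad\square$$
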